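# A Short Proof That Win-Stay/Lose-Randomize Learns to Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett and Zollman showed that agents who use win-stay/lose-randomize almost surely reach a signaling system in a Lewis signaling game with $N$ states, $N$ terms, and $N$ acts, provided that every state and every outcome of a redraw has a fixed positive probability. Here we give a simpler proof. Choose one signaling system in advance. Every failed round uses an entry at which the players' strategies disagree with it, and the ensuing redraw may remove that disagreement without creating another. This observation, adapted from the analysis of local search for satisfiability, replaces both lemmas of the original argument and also gives an explicit geometric bound on the waiting time.

&nbsp;

It is natural to measure the progress of two people learning to communicate by how often they understand each other. But this can be an awkward measure. A step toward a common language may bring no immediate gain, and it may even spoil something that already worked.

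In this paper, we use a different measure to reprove the convergence theorem of Barrett and Zollman (2009) for the learning rule win-stay/lose-randomize. We count the places where the players depart from one particular perfect language. The players need not know this language, and they need not end up speaking it. What matters is that whenever they fail, they have a chance of moving closer to it.

In Section 1, we describe the game and the earlier work. In Section 2, we state the learning rule and prove the theorem, using no outside results. Section 3 concludes.

## 1 Signaling Games

In the game of Lewis (1969), a *sender* observes the state of the world and sends a term. A *receiver*, who sees only the term, chooses an act. Both succeed if the act suits the state, and both fail otherwise.

Suppose there are $N$ states, $N$ terms, and $N$ acts, each labeled $1,\dots,N$. Act $x$ is the one that suits state $x$, and the labeling of the terms is arbitrary. A *profile* $\langle s,r\rangle$ consists of a function $s$ from states to terms and a function $r$ from terms to acts. We call the $2N$ values $s(x)$ and $r(t)$ its *entries*. The profile is a *signaling system* if $r(s(x))=x$ for every state $x$.

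Whether players find a signaling system depends on how they learn. Simple reinforcement succeeds when there are two equiprobable states, two terms, and two acts (Argiento et al., 2009), but simulations of larger games often end in partial pooling (Barrett, 2006). Barrett and Zollman (2009) proved that win-stay/lose-randomize succeeds for every $N$. Later work has considered related rules, including win-stay/lose-inaction (Catteeuw and Manderick, 2014), probe and adjust (Huttegger et al., 2014), and win-stay/lose-shift with inertia (Cochran and Barrett, 2021).

Barrett and Zollman's proof builds a path to a signaling system in two stages, each with its own lemma and its own measure of progress. First the sender moves pooled states to unused terms until her strategy is one-to-one. Then the receiver changes his strategy into the inverse of hers. Absorption of a finite Markov chain completes the argument. They also observe that the result would be immediate if the players redrew their whole strategies, since a single lucky draw would then suffice.[^1] Our proof shows that this lucky draw can be made in installments.

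The idea of tracking distance from a fixed solution is not new. Papadimitriou (1991) and Schöning (1999) analyze local search by noting that a violated clause must contain a variable that differs from a fixed satisfying assignment. Closer to the present setting, Duffy et al. (2013) prove almost sure convergence for a decentralized rule that simultaneously redraws all variables in violated constraints. The contribution here is to apply the fixed-solution argument to the two entries used in a failed round of signaling. We know of no earlier proof of Barrett and Zollman's theorem along these lines.

## 2 Win-Stay/Lose-Randomize

### 2.1 The Model

The learning rule has three parts.

**1. The Updating Rule.** After a success, nothing changes. After a failure in state $x$ in which term $t$ was sent, the sender redraws $s(x)$ and the receiver redraws $r(t)$. All other entries are kept.

**2. The Response Rule.** In state $x$, the sender sends $t=s(x)$ and the receiver takes act $r(t)$.

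**3. The Initial Strategies.** The initial profile is arbitrary.

We assume that there are constants $p,q>0$ such that, conditional on everything that has happened so far, each state has probability at least $p$ on each round, and each of the $N^2$ possible outcomes of a redraw has probability at least $q$. This holds for any fixed distributions with full support, which is Barrett and Zollman's setting. Independent uniform redraws, for instance, give $q=1/N^2$. As in their proof, a redraw may return an entry's old value.[^2]

**Theorem 1** *Under these assumptions, for every $N$, the signaling systems are exactly the profiles that the players never leave, and from any initial profile the players reach one with probability 1. More precisely, for every $k\ge 1$,*

$$\Pr(\text{the profile after } 2Nk \text{ rounds is not a signaling system})\le\bigl(1-(pq)^{2N}\bigr)^k .$$

### 2.2 The Proof

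Informally, we compare the players with a pair who always send term $x$ in state $x$ and take act $t$ on term $t$. That pair never fails. So when our players fail, one of the two entries they used must differ from that pair's, and these two entries are the ones they redraw.

**Definition 1** *The* distance *of a profile is*

$$D(s,r)=|\{x: s(x)\neq x\}|+|\{t: r(t)\neq t\}|.$$

Thus $0\le D\le 2N$, and the profile with $D=0$ is a signaling system.

**Lemma 1** *After any history, if the current profile is not a signaling system, then the next round lowers $D$ with probability at least $pq$.*

**Proof.** Choose $x$ with $r(s(x))\neq x$, and let $t=s(x)$. With probability at least $pq$, state $x$ occurs and the players redraw $s(x)$ as $x$ and $r(t)$ as $t$. Neither entry then counts toward $D$. At least one of them did before, since otherwise $r(s(x))=r(t)=t=s(x)=x$. No other entry changes.[^3] □

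**Proof of Theorem 1.** A signaling system never fails, so it is never left. By Lemma 1, every other profile is left with positive probability.

After any history ending with $D\le d$, the players are in a signaling system $d$ rounds later with probability at least $(pq)^d$. This follows by induction on $d$. It is clear if they are in one already, which includes the case $d=0$. Otherwise Lemma 1 gives $D\le d-1$ after one round with probability at least $pq$, and the induction hypothesis applies.

Taking $d=2N$, each block of $2N$ rounds ends in a signaling system with probability at least $(pq)^{2N}$, whatever happened before it. Applying this to $k$ successive blocks gives the stated bound, which tends to 0. □

### 2.3 Why One Stage Suffices

An example shows the advantage of counting entries rather than successes. Let $N=3$, and list the entries as $s=(1,1,3)$ and $r=(1,3,3)$. Only state 2 fails, but no single round can raise the number of successful states. The only receiver entry that can be redrawn is $r(1)$, so terms 2 and 3 will still lead to the same act. The distance, however, can fall at once. The move in Lemma 1 sets $s(2)=2$ and lowers $D$ from 2 to 1, although state 2 still fails. The same move, made again, sets $r(2)=2$ and completes a signaling system.

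Because the target is fixed in advance, the proof never has to ask whether the sender pools, find an unused term, or invert a strategy. Nor does it have to protect the states in which the players already succeed. Both players make the same kind of move at every step.

## 3 Conclusion

In a Lewis signaling game with equally many states, terms, and acts, win-stay/lose-randomize reaches perfect signaling whenever the probabilities of the states and redraws are bounded away from zero. The bound in Theorem 1 is crude, since it follows only one route to success, and we make no claim that it reflects the actual speed of learning.

The proof does make the role of forgetting plain. A perfect language exists, every failure involves some departure from it, and the players forget precisely the entries that were involved. They therefore never need to work out which of them was at fault.

[^1]: See their footnote 15. References to their footnotes and definitions follow the manuscript of October 18, 2007, where the theorem appears in Section 5.

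[^2]: This cannot simply be dropped. When $N=2$, forcing both entries to change gives win-stay/lose-switch, which need not reach a signaling system, as Barrett and Zollman note in their footnote 11.

[^3]: We follow Barrett and Zollman's verbal description of the rule. The receiver clause of their formal Definition 1 uses the same letter for a term and a state, and so, read literally, permits slightly different transitions. The argument covers that reading too. Given a failing state $x$, set $s(x)=x$ if $s(x)\neq x$, and otherwise set $r(x)=x$. This move changes one entry, lowers $D$, and is permitted on either reading.

## References

Argiento, R., R. Pemantle, B. Skyrms, and S. Volkov (2009). Learning to signal: Analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications 119*(2), 373–390.

Barrett, J. A. (2006). Numerical simulations of the Lewis signaling game: Learning strategies, pooling equilibria, and the evolution of grammar. Technical Report MBS 06-09, Institute for Mathematical Behavioral Sciences, University of California, Irvine.

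Barrett, J. and K. J. S. Zollman (2009). The role of forgetting in the evolution and learning of language. *Journal of Experimental and Theoretical Artificial Intelligence 21*(4), 293–309.

Catteeuw, D. and B. Manderick (2014). The limits and robustness of reinforcement learning in Lewis signalling games. *Connection Science 26*(2), 161–177.

Cochran, C. T. and J. A. Barrett (2021). How signaling conventions are established. *Synthese 199*, 4367–4391.

Duffy, K. R., C. Bordenave, and D. J. Leith (2013). Decentralized constraint satisfaction. *IEEE/ACM Transactions on Networking 21*(4), 1298–1308. arXiv:1103.3240.

Huttegger, S. M., B. Skyrms, and K. J. S. Zollman (2014). Probe and adjust in information transfer games. *Erkenntnis 79*, 835–853.

Lewis, D. (1969). *Convention: A Philosophical Study*. Cambridge: Harvard University Press.

Papadimitriou, C. H. (1991). On selecting a satisfying truth assignment. In *Proceedings of the 32nd Annual Symposium on Foundations of Computer Science*, 163–169.

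Schöning, U. (1999). A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. In *Proceedings of the 40th Annual Symposium on Foundations of Computer Science*, 410–414.
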